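# Minimax Memory-Sample Tradeoff in Continual Linear Regression with Commuting Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits a continual learner must carry between tasks in Gaussian linear regression under covariate shift, when the task covariances commute but their eigenbasis is unknown. For two tasks with arbitrary regularly decaying spectra, we prove dimension-free bounds over all algorithms that match up to one logarithm. If both spectra decay as $i^{-\alpha}$, the minimax excess risk with $n$ samples per task and $B$ bits is, up to logarithms,
$$n^{-\alpha/(\alpha+1)}+(nB^{\alpha-1})^{-\alpha/(3\alpha-1)}+B^{-\alpha}.$$
The middle term gives the rate at which samples of the new task can replace memory of the old one. A polynomial-time algorithm attains the bound. We also determine the rate for every fixed number of tasks. From three tasks on, the last term becomes $B^{-\max\{1,\alpha/2\}}$, and for $\alpha\ge2$ commutativity no longer helps.

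## 1 Introduction

A continual learning (CL) agent meets tasks in sequence and keeps only a summary of those it has finished. The basic quantitative question is how large that summary must be for a given accuracy.

Li, Wu and Braverman (2025) studied this question for two linear regression tasks with a shared optimum and commuting covariances. For one-hot inputs, they showed how the risk of a quadratically regularized estimator improves with the rank of its regularizer. They conjectured that such a tradeoff persists under Gaussian design, and asked about replay and projection methods. Their lower bounds concern one family of estimators, so they leave open whether the tradeoff belongs to the estimator or to the problem.

**Contributions.** We answer these questions in minimax form.

- For two tasks, we characterize the memory needed by any algorithm (Theorem 2). Beyond storing the old predictor, the main cost is a product: the number of old directions endangered by the new task's label noise, times the effective dimension of the new task. The first factor shrinks as the new sample grows.
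- Measured in stored vectors, the cost is the minimum of the same two factors (Corollary 4). The lower bound covers replay, projection and regularization alike. A simple new task needs few vectors, however rich the old task is.
- For power-law spectra, we determine the rate for any fixed number of tasks (Theorem 6). Three tasks can require polynomially more bits than two, with a transition at $\alpha=2$.

When every spectrum decays as $i^{-\alpha}$, the minimax risk is the joint learning rate $n^{-\alpha/(\alpha+1)}$ plus the following terms, up to logarithms.

| Setting | Additional risk with $B$ bits |
|---|---|
| Two commuting tasks | $(nB^{\alpha-1})^{-\alpha/(3\alpha-1)}+B^{-\alpha}$ |
| Three or more commuting tasks | $(nB^{\alpha-1})^{-\alpha/(3\alpha-1)}+B^{-\max\{1,\alpha/2\}}$ |
| No commutativity (benchmark) | $B^{-\alpha/2}$ |

The proofs are in Appendices A–D.

## 2 Related Works

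**CL theory.** Evron et al. (2022) analyze forgetting in noiseless regression. Li, Wu and Braverman (2023) show in fixed design that label noise causes forgetting even between commuting tasks. This mechanism drives our two-task bounds. Zhao et al. (2024) study quadratic regularizers of unrestricted size. These works analyze particular algorithms.

**Memory lower bounds.** Dagan, Kur and Shamir (2019) prove an $\Omega(d^2)$ bit bound for streaming linear systems through a two-party problem. Chen, Papadimitriou and Peng (2022) bound the memory of PAC continual learning. Xu (2027) gives nearly tight bit bounds, in terms of ambient dimension, for rank- and norm-constrained edits that fit a noiseless query. Like Xu, we run a decoder on many queries from one stored state and apply a small-ball argument.

Memory-sample tradeoffs are known for streams from a single distribution (Steinhardt and Duchi, 2015; Sharan, Sidford and Valiant, 2019; OpenAI, 2026). Bit-constrained nonparametric rates are known for distributed estimation without covariate shift (Zhu and Lafferty, 2018). To our knowledge, no earlier work determines the joint dependence of the CL risk on bits, samples and spectra.

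**Algorithmic ideas.** We use random subspaces of the size of the effective dimension, as in sketched kernel regression (Yang, Pilanci and Wainwright, 2017). We also draw on sketched regularizers (Li et al., 2021), training away from important old directions (Saha, Garg and Roy, 2021), and representing uncertainty by a few random vectors (Evensen, 1994). The additional ingredient is a final spectral filter built from the new task's inputs. For commuting tasks, it removes the errors introduced by sketching.

## 3 Problem Setup

**Linear regression under covariate shift.** Task $s\in\{1,\dots,T\}$ provides $n$ independent examples
$$x\sim\mathcal N(0,G_s),\qquad y\mid x\sim\mathcal N(\langle x,w^*\rangle,1),$$
where $w^*\in\mathbb R^d$ and $\|w^*\|\le1$. The joint excess risk is $\Delta(w)=\sum_s\|w-w^*\|_{G_s}^2$. For $T=2$ we write $G=G_1$ and $H=G_2$.

**Definition 1 (Spectral envelope).** Fix $\kappa\ge1$. An *envelope* is a nonincreasing nonnegative sequence $\mu$ with $\mu_1=1$ and $\sum_{i\ge j}\mu_i\le\kappa j\mu_j$ for all $j$. A positive semidefinite matrix *has envelope* $\mu$ if its $i$-th largest eigenvalue is at most $\mu_i$ for every $i$. Put
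$$d_\mu(t)=\sum_i\min\{1,\mu_i/t\},\qquad N_\mu(t)=\#\{i:\mu_i\ge t\}.$$

The tail condition is a version of the regularity condition of Yang, Pilanci and Wainwright (2017). It covers exponential decay and $\mu_i=i^{-\alpha}$ with $\alpha>1$. For $0<t\le1$ it gives
$$1\le N_\mu(t)\le d_\mu(t)\le\min\{3\kappa N_\mu(t),\ \kappa/t\}.$$

**Assumption 1 (Commuting covariances).** The matrices $G_s$ commute pairwise. The learner knows their envelopes, but not their eigenvectors.

**Definition 2 (Bounded-memory learner).** A $B$-bit learner keeps a state in $\{0,1\}^B$ between consecutive tasks. Each new state, and the output $\hat w\in\mathbb R^d$ after the last task, is an arbitrary measurable function of the previous state, the current dataset and a random seed $\omega$. The seed is independent of the data and is not charged to memory, as in Dagan, Kur and Shamir (2019).

**Evaluation metric.** Let $B^*(n,\epsilon)$ be the least $B$ such that, in every dimension $d$, some $B$-bit learner has $\Pr(\Delta(\hat w)\le\epsilon)\ge0.9$ on every admissible instance. Let $R^*(n,B)=\inf\{\epsilon:B^*(n,\epsilon)\le B\}$. By Markov's inequality, our lower bounds also hold for expected risk.

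**Notation.** We write $\|v\|_A^2=v^\top Av$ and $A+t=A+tI$. For matrices, $\|\cdot\|$ is the operator norm and $A^+$ is the pseudoinverse. Scalar functions act on symmetric matrices through their eigenvalues. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $\kappa$, $T$ and any power-law exponents. The symbol $\approx$ also hides powers of $\log(2B)$, for $B\ge1$. We assume $n\ge\kappa$.

## 4 Main Results

In this section $T=2$, Assumption 1 holds, and $G,H$ have envelopes $\mu,\lambda$.

### 4.1 Risk Bounds for Joint Learning

Let $\epsilon_n\le1$ solve $\max\{d_\mu(\epsilon),d_\lambda(\epsilon)\}=n\epsilon$. The following standard rate is our baseline.

**Proposition 1.** With simultaneous access to both datasets, the minimax excess risk is $\asymp\epsilon_n$.

### 4.2 Risk Bounds for Continual Learning

Fix $\epsilon\in[\epsilon_n,1]$. When $n\epsilon^2<1$, define $m$, $\nu$ and $k$ by
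$$m=d_\lambda(\epsilon),\qquad \nu\min\{d_\mu(\nu),m\}=n\epsilon^2,\qquad k=d_\mu(\nu).\tag{1}$$
The middle equation has a unique solution $\nu\in[\epsilon,1)$. Set
$$M(n,\epsilon)=d_\mu(\epsilon)+\begin{cases}km,&n\epsilon^2<1,\\[2pt] d_\lambda\big(1/(n\epsilon)\big)\big/(n\epsilon^2),&n\epsilon^2\ge1.\end{cases}$$

**Theorem 2.** For all envelopes $\mu,\lambda$ and all $\epsilon\in[\epsilon_n,1]$,
$$B^*(n,c\epsilon)\ge cM(n,\epsilon),\qquad B^*(n,C\epsilon)\le CM(n,\epsilon)\log(2/\epsilon).$$
The upper bound is attained by the algorithm in (2) and (3) below.

To interpret (1), note that fitting the new task may require moving in $m$ directions, each of which picks up noise of variance up to $1/(n\epsilon)$. If these directions overlap $k$ old directions of eigenvalue $\nu$, the forgetting is $\nu\min\{k,m\}/(n\epsilon)$. Equation (1) sets this equal to $\epsilon$. Thus $k$ old directions need protection, and the theorem says that each costs about $m$ bits.

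The relevant sample size is that of the new task. If the old task has $n_1$ samples, the upper bound uses only $n_1\epsilon\ge d_\mu(\epsilon)$, and the lower bound holds for every $n_1$.

### 4.3 The Memory-Sample Tradeoff

**Corollary 3 (Power laws).** Let $\mu_i=i^{-\alpha}$ and $\lambda_i=i^{-\beta}$ with $\alpha,\beta>1$. Then
$$R^*(n,B)\approx n^{-\frac{\alpha}{\alpha+1}}+n^{-\frac{\beta}{\beta+1}}+B^{-\alpha}+\Psi,$$
where
$$\Psi=\begin{cases}(n^{\beta-1}B^\beta)^{-\frac1{2\beta-1}},&B\le n^{1/(2\beta)},\\[2pt] \min\Big\{(nB^{\alpha-1})^{-\frac{\beta}{2\beta+\alpha-1}},\ (nB^{\alpha})^{-\frac{\beta}{2\beta+\alpha+1}}\Big\},&B>n^{1/(2\beta)}.\end{cases}$$

**Corollary 4 (Stored vectors).** Let $\epsilon_n\le\epsilon<n^{-1/2}$. Risk $C\epsilon$ is attainable by storing $O(\min\{k,m\})$ vectors of $\mathbb R^d$ with $O(\log(2d/\epsilon))$ bits per entry. Conversely, for some $d\lesssim k+m$, every learner attaining risk $c\epsilon$ with $V$ vectors of $b$-bit entries has $Vb\gtrsim\min\{k,m\}$.

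**Example 5.** The following statements hold up to logarithms.

- If $\alpha=\beta$, the risk is the expression in the abstract. For $n^{1/(2\alpha)}\le B\le n^{2/(\alpha+1)}$ it depends only on $nB^{\alpha-1}$. Matching joint learning takes $n^{2/(\alpha+1)}$ bits, the square of the cost of storing the old predictor.
- If $\alpha<\beta$, matching joint learning takes $n^{\frac1{\alpha+1}}+n^{\frac1\beta+\frac{\alpha-1}{\alpha(\alpha+1)}}$ bits, or $n^{\frac{\alpha}{\beta(\alpha+1)}}$ vectors. The vector count is polynomially smaller than the old task's effective dimension $n^{1/(\alpha+1)}$.

**An optimal algorithm.** Let $\hat G,\hat H$ be the sample covariances. Let $w_s^{\rm ls}$ be the minimum-norm least squares estimator on task $s$ alone. Put
$$\tau=\min\{\epsilon,1/(n\epsilon)\},\qquad\varphi(x)=(1-\tau/x)_+,\qquad\varphi(0)=0.$$
All matrices named $S$ below are independent standard Gaussian matrices generated from the seed.

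1. *Store the predictor.* Let $P=\mathbf 1(\hat G>\epsilon)$ and $S_0\in\mathbb R^{d\times r}$, with $r\asymp d_\mu(\epsilon)+\tau d_\lambda(\tau)/\epsilon$. Store $a=(PS_0)^+Pw_1^{\rm ls}$, which represents $\tilde w=S_0a$.

2. *Store safe directions*, if $n\epsilon^2<1$. Let $f(x)=(\sqrt x-\sqrt\nu)_+$ and $\Sigma=f(\hat G)^2$. Take $S\in\mathbb R^{d\times q}$ and $S'\in\mathbb R^{q\times p}$, with $q\asymp k+m$ and $p\asymp m$. Define
$$W=S\Lambda,\qquad\Lambda=p^{-1/2}\big(qI+S^\top\Sigma S/\epsilon\big)^{-1/2}S'.\tag{2}$$
If $k>m$, store $\Lambda$. Otherwise store $V^\top f(\hat G)S$, where $V$ is an orthonormal basis of the range of $\Sigma$. This matrix determines $\Lambda$.

3. *Fit and filter.* On the new task, compute $h=\varphi(\hat H)(w_2^{\rm ls}-\tilde w)$. Output $\tilde w+v$, where $v=h$ if $n\epsilon^2\ge1$, and otherwise
$$v=\varphi(\hat H)W\hat c,\qquad\hat c=\arg\min_c\ \|\varphi(\hat H)Wc-h\|_{\hat H+\nu}^2+\epsilon\|c\|^2.\tag{3}$$

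Each stored number is rounded to $O(\log(2/\epsilon))$ bits.

## 5 Three or More Tasks

Now let every task have envelope $\mu_i=i^{-\alpha}$, with $\alpha>1$.

**Theorem 6.** Under Assumption 1, for every fixed $T\ge3$,
$$R^*(n,B)\approx n^{-\frac{\alpha}{\alpha+1}}+(nB^{\alpha-1})^{-\frac{\alpha}{3\alpha-1}}+B^{-\max\{1,\alpha/2\}}.$$

The new obstruction is that the second task's update must itself be compressed. The compression error spreads into the first task's directions, which the learner no longer knows. This happens even if the first two tasks are orthogonal and all later tasks have zero covariance.

For comparison we record the following benchmark. It is essentially a spectral form of the bound of Dagan, Kur and Shamir (2019), matched by sketched ridge regression.

**Proposition 7.** Without Assumption 1, $R^*(n,B)\approx n^{-\alpha/(\alpha+1)}+B^{-\alpha/2}$ for every fixed $T\ge2$.

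The middle term of Theorem 6 is a weighted geometric mean of the two terms of Proposition 7. Hence, for $T\ge3$, commutativity improves the rate exactly when $\alpha<2$.

## 6 Conclusions and Future Works

For commuting tasks, the memory-statistics tradeoff is a property of the problem, and we have determined its rate over all algorithms. We have not determined the exact logarithmic factors or the dependence on a growing number of tasks, and we have fixed the signal and noise scales. The two-task lower bounds use dimension $O(n)$. The additional lower bound for $T\ge3$ lets the dimension grow without bound, and its finite-dimensional form remains open.

## Appendix A. Proof of the Upper Bound in Theorem 2

### A.1 Preliminaries

Fix a small $\delta=\delta(T)$. Each bound on a random quantity below holds outside an additional event of probability at most $\delta$, usually by Markov's inequality. The number of such bounds depends only on $T$, so together they hold with probability at least $0.9$.

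We may assume that $\epsilon$ is below a small constant, since otherwise the output $0$ suffices. The constants in $r,q,p$ are taken large. If a stored object exceeds its budget, the learner gives up. This occurs only on the exceptional events.

We use two Gaussian facts (Vershynin, 2018).

- **(G1)** For $\ell\le q$, the singular values of a standard Gaussian $\ell\times q$ matrix lie within $\sqrt\ell+u$ of $\sqrt q$ with probability at least $1-2e^{-u^2/2}$.
- **(G2)** If $S$ is standard Gaussian with $q$ columns, then $\mathbb E\|AS\|_F^2=q\|A\|_F^2$ and $\mathbb E\|AS\|\le\sqrt q\|A\|+\|A\|_F$.

We also use the bound of Koltchinskii and Lounici (2017). For $n$ centered Gaussian samples with covariance $K\preceq I$, it gives $\mathbb E\|\hat K-K\|\lesssim\sqrt{\operatorname{tr}K/n}+\operatorname{tr}K/n$.

**Lemma 8.** Consider a task with covariance $A$ of envelope $\mu$, and $t>0$ with $d_\mu(t)\le\kappa n\epsilon$. Let $Q=\mathbf 1(\hat A>t)$ and $\xi=Q(w^{\rm ls}-w^*)$.

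(a) We have $\frac12(A+t)\preceq\hat A+t\preceq2(A+t)$ and $\operatorname{rank}Q\lesssim d_\mu(t)$.

(b) Given the inputs, $\xi$ is centered with covariance $Q\hat A^+/n\preceq Q/(nt)$. Also $\|\xi\|_{\hat A+t}^2\lesssim\epsilon$.

(c) If $\psi(x)^2\le2t/(x+t)$, then $\|A^{1/2}\psi(\hat A)\|^2\le4t$ and $\|A^{1/2}\psi(\hat A)\|_F^2\le4t\,d_\mu(t)$.

(d) Fix an orthonormal eigenbasis $Ae_i=y_ie_i$ and weights $g_i\ge0$. If $|\psi(x)-\psi(y)|^2\le K(y)(x-y)^2/(x+t)$ for all $x,y\ge0$, then
$$\sum_ig_i\|(\psi(\hat A)-\psi(A))e_i\|^2\lesssim\epsilon\sum_ig_iK(y_i)y_i.$$

*Proof.* For (a), apply the covariance bound to $(A+t)^{-1/2}x$. Its covariance is at most $I$ and has trace at most $d_\mu(t)\le\kappa n\epsilon$. Also $\operatorname{rank}Q\le2\operatorname{tr}\hat A(\hat A+t)^{-1}$, whose mean is at most $2d_\mu(t)$ by concavity.

For (b), the covariance is the usual least squares formula. The conditional mean of $\|\xi\|^2_{\hat A+t}$ is therefore at most $2\operatorname{rank}Q/n$.

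For (c), use $\psi(\hat A)^2\preceq2t(\hat A+t)^{-1}\preceq4t(A+t)^{-1}$.

For (d), expand $e_i$ in an eigenbasis of $\hat A$ and use (a):
$$\|(\psi(\hat A)-\psi(y_i))e_i\|^2\le K(y_i)\|(\hat A+t)^{-1/2}(\hat A-y_i)e_i\|^2\le2K(y_i)\|(A+t)^{-1/2}(\hat A-A)e_i\|^2.$$
The last squared norm has mean at most
$$\tfrac1n\mathbb E\big[\|(A+t)^{-1/2}x\|^2\langle x,e_i\rangle^2\big]\le3y_id_\mu(t)/n\lesssim\epsilon y_i.\qquad\square$$

Call a matrix *input-measurable* if it is a function of the input vectors of all tasks.

**Lemma 9.** Let $P$ be an orthogonal projection of rank at most $r/2$, and let $Pv=v$ with $\|v\|\lesssim1$. Let $S_0\in\mathbb R^{d\times r}$ be Gaussian and independent of $P$, $v$ and all inputs. Round $a=(PS_0)^+v$ to $a'$ with $\|a'-a\|\le\sqrt\epsilon/r$, and put $\eta=S_0a'-v$. Then, for each input-measurable $A$,
$$\|A\eta\|^2\lesssim\big(\|A(I-P)\|_F^2+\epsilon\|A\|_F^2\big)/r.$$

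*Proof.* By (G1), $PS_0a=v$ and $\|a\|^2\lesssim1/r$. Conditionally on $P$, $v$, $PS_0$ and the inputs, $S_0a-v$ has law $\mathcal N(0,\|a\|^2(I-P))$. Rounding contributes at most $\|AS_0\|_F^2\epsilon/r^2$, which (G2) bounds. $\square$

We always have $r\lesssim1/\epsilon$, so $a'$ takes $O(r\log(2/\epsilon))$ bits.

### A.2 One learning step

We allow several old tasks, for use in Appendix C.

**Lemma 10.** Suppose that the old covariances $G_s$ have envelope $\mu$, the new covariance $H$ has envelope $\lambda$, and all commute. Use $\Sigma=\sum_sf(\hat G_s)^2$ in (2). Let $r\gtrsim d_\mu(\epsilon)+\tau d_\lambda(\tau)/\epsilon$. Suppose that $u=w^*-\tilde w$ satisfies
$$\|u\|_{G_s}^2\lesssim\epsilon,\qquad\|Au\|^2\lesssim\|A\|^2+\|A\|_F^2/r\tag{4}$$
for each old task $s$ and each input-measurable $A$. Then the update $v$ satisfies
$$\|u-v\|_H^2+\sum_s\|u-v\|_{G_s}^2\lesssim\epsilon.$$
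If $n\epsilon^2<1$, then also $\|v\|\lesssim1$.

*Proof.* Let $G$ be any old covariance. Put $\Phi=\varphi(H)$ and $\hat\Phi=\varphi(\hat H)$. Since $d_\lambda(\tau)\le\kappa n\epsilon$, Lemma 8 applies to $H$ at $t=\tau$. With its $Q$ and $\xi$, we have $h=\hat\Phi(u+\xi)$.

**The unprotected update.** Writing $1-\varphi(x)=\tau/\max\{x,\tau\}$ gives
$$(1-\varphi(x))^2\le\frac{2\tau}{x+\tau},\qquad|\varphi(x)-\varphi(y)|^2\le\frac{4(x-y)^2}{(x+\tau)(y+\tau)}.$$
Apply Lemma 8(d) in a common eigenbasis, with the eigenvalues of $G$ as weights:
$$\|G^{1/2}(\hat\Phi-\Phi)\|_F^2\lesssim\epsilon.\tag{5}$$
Commutativity gives $\|\Phi u\|_G\le\|u\|_G$. Also $u-h=(I-\hat\Phi)u-\hat\Phi\xi$. Thus (4), (5) and Lemma 8(a)–(c) yield
$$\|\hat\Phi u\|_G^2\lesssim\epsilon,\qquad\|u-h\|_H^2\lesssim\tau+\tau d_\lambda(\tau)/r+\epsilon\lesssim\epsilon.\tag{6}$$
If $n\epsilon^2\ge1$, then $\mathbb E\|\hat\Phi\xi\|_G^2\le\operatorname{tr}G/(n\tau)\le\kappa\epsilon$, and the proof is complete. From now on $n\epsilon^2<1$. Then $\tau=\epsilon\le\nu$, $\|\xi\|\lesssim1$ and $r\gtrsim k+m$.

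**Splitting the old task.** Let $F=f(G)$, $\hat F=f(\hat G)$ and $G_\nu=\min\{G,\nu\}$. Then $F^2\preceq G\preceq2F^2+2G_\nu$. Since $|f(x)-f(y)|^2\le2(x-y)^2/(x+\epsilon)$, Lemma 8(d) gives
$$\|\hat F-F\|_F^2\lesssim\epsilon.\tag{7}$$
By (1), $\operatorname{tr}(G_\nu Q)\lesssim\nu\min\{k,m\}=n\epsilon^2$. Lemma 8(b) therefore gives
$$\|\xi\|_{G_\nu}^2+\|\hat\Phi\xi\|_{G_\nu}^2\lesssim\epsilon.\tag{8}$$
Let $P_0$ project onto the sum of the ranges of the $f(G_s)$. It commutes with $H$, and $\nu P_0\preceq\sum_s\min\{G_s,\nu\}$. Hence (8) and Lemma 8(a),(b) give
$$\|P_0\xi\|_{\hat H+\nu}^2\le2\|\xi\|_{H+\epsilon}^2+\nu\|P_0\xi\|^2\lesssim\epsilon.\tag{9}$$

**A good candidate for (3).** Put $z=u+(I-P_0)\xi$. Let $\Pi$ project onto $\operatorname{range}\Sigma+\operatorname{range}Q$, which has dimension $O(k+m)\le q/2$. By (4), $\|\Pi z\|\lesssim1$. Since $Fz=Fu$, (4) and (7) give $\|\hat Fz\|^2\lesssim\epsilon$. This holds for each old task, so $\|z\|_\Sigma^2\lesssim\epsilon$.

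Write $\Gamma=qI+S^\top\Sigma S/\epsilon$ and $W_0=S\Gamma^{-1/2}$. By (G1), $a=(\Pi S)^+\Pi z$ satisfies $\Pi Sa=\Pi z$ and $q\|a\|^2\lesssim1$. So $c_0=\Gamma^{1/2}a$ satisfies
$$QW_0c_0=Qz,\qquad\|c_0\|^2=q\|a\|^2+\|z\|_\Sigma^2/\epsilon\lesssim1.$$
Let $\Pi'$ project onto the row space of $QW_0$. It has rank at most $p/2$ and is independent of $S'$. By (G1), $\Pi'S'$ maps onto this row space with singular values $\asymp\sqrt p$. Therefore $c^*=\sqrt p(\Pi'S')^+\Pi'c_0$ satisfies $QWc^*=Qz$ and $\|c^*\|\lesssim1$.

It follows that $\hat\Phi Wc^*-h=-\hat\Phi P_0\xi$. By (9), the objective (3) is $O(\epsilon)$ at $c^*$. Consequently
$$\|v-h\|_{\hat H+\nu}^2\lesssim\epsilon,\qquad\|\hat c\|\lesssim1.\tag{10}$$

**The filtered directions are safe.** We have $\hat\Phi W_0=\hat\Phi W_0\Pi'$, $F\Phi=\Phi F$ and $\|\hat FW_0\|^2\le\epsilon$. Hence, by (G2), (5) and (7),
$$\|F\hat\Phi W\|\lesssim\|F\hat\Phi W_0\|\le\frac{\|F(\hat\Phi-\Phi)S\|+\|(F-\hat F)S\|}{\sqrt q}+\|\hat FW_0\|\lesssim\sqrt\epsilon.$$
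Thus $\|Fv\|^2\lesssim\epsilon$. By (6), (8) and (10),
$$\|v\|_{G_\nu}\le\sqrt\nu\|v-h\|+\|\hat\Phi u\|_G+\|\hat\Phi\xi\|_{G_\nu}\lesssim\sqrt\epsilon.$$
So $\|v\|_G^2\lesssim\epsilon$, and hence $\|u-v\|_G^2\lesssim\epsilon$. The bound for $H$ follows from (6), (10) and $H\preceq2(\hat H+\nu)$. Finally, $\|v\|\le\|v-h\|+\|Qu\|+\|\xi\|\lesssim1$.

**Rounding.** The stored matrices have norm at most $\operatorname{poly}(1/\epsilon)$. The map $\Gamma\mapsto\Gamma^{-1/2}$ is Lipschitz in Frobenius norm on $\Gamma\succeq I$. Thus $O(\log(2/\epsilon))$ bits per entry determine $\Lambda$ to within $\epsilon^2$. Since $\|QS\|\lesssim\sqrt q\lesssim\epsilon^{-1/2}$, rounding changes $QW$ by $O(\epsilon)$. The argument uses $W$ only through $QW$, and $\|\hat H+\nu\|\lesssim1$. So (10) and the bounds after it persist. $\square$

### A.3 Completing the proof

Let $u_0=w^*-Pw_1^{\rm ls}$. Lemma 8 for $G$ at $t=\epsilon$ gives $\|u_0\|_{G+\epsilon}^2\le2\|u_0\|_{\hat G+\epsilon}^2\lesssim\epsilon$. In particular $\|u_0\|\lesssim1$. Lemma 8(c) gives $\|G^{1/2}(I-P)\|_F^2\le4\epsilon d_\mu(\epsilon)$.

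By Lemma 9, $u=u_0-\eta$ satisfies (4), so Lemma 10 bounds the risk. The learner stores $r$ numbers, and $O(km)$ more when $n\epsilon^2<1$. The total is $O(M(n,\epsilon))$. $\square$

## Appendix B. Proof of the Lower Bound in Theorem 2

### B.1 Preliminaries

Information is measured in nats. A volume bound shows that a standard Gaussian in $\mathbb R^D$ lies in any given ball of radius $\varrho$ with probability at most
$$(e\varrho^2/D)^{D/2}.\tag{11}$$
The next lemma is a small-ball form of Fano's inequality.

**Lemma 11.** There is an absolute constant $\gamma>0$ with the following property. Let $L\ge1$, and let $\theta$ have density at most $2^L$ relative to a standard Gaussian law. Suppose $Y$ determines a list of at most $2^L$ pairs $(A,v)$, where each $A$ has at least $L/4$ singular values that are at least $1$. If, with probability at least $1/2$, some pair satisfies $\|A\theta-v\|^2\le\gamma L$, then $I(\theta;Y)\ge L$.

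*Proof.* Each pair confines a projection of $\theta$ of dimension at least $L/4$ to a ball of radius $\sqrt{\gamma L}$. Under the product of the marginals, (11) bounds the probability of the event by $4^L(4e\gamma)^{L/8}\le e^{-4L}$, for small $\gamma$. Data processing gives $I(\theta;Y)\ge\frac12\cdot4L-\log2\ge L$. $\square$

We also use Mirsky's inequality, $\sum_i(\sigma_i(A)-\sigma_i(A'))^2\le\|A-A'\|_F^2$. Throughout this appendix, the learner has risk at most $c\epsilon$ with probability at least $0.9$, where $c$ is sufficiently small.

### B.2 Storing the predictor, and Proposition 1

Let $L=N_\mu(\epsilon)$, $G=\frac{\epsilon}{3\kappa}I_L$ and $H=0$. Take $w^*=\theta/(2\sqrt L)$, with $\theta$ standard Gaussian conditioned on $\|\theta\|^2\le4L$. Success implies $\|\theta-2\sqrt L\hat w\|^2\le12\kappa cL$. Lemma 11 gives $I(\theta;\hat w)\ge L$, so $B\ge L\gtrsim d_\mu(\epsilon)$.

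Without a memory limit, we still have $I(\theta;\hat w)\le n\epsilon/(6\kappa)$. This is at most $L/2$ if $n\epsilon=d_\mu(\epsilon)$, a contradiction. Exchanging the tasks if necessary proves the lower bound in Proposition 1. Appendix A gives its upper bound. $\square$

### B.3 The case $n\epsilon^2<1$

If $N_\lambda(\epsilon)=1$, then $km\lesssim d_\mu(\epsilon)$ and B.2 suffices. Otherwise put
$$b=\lfloor N_\lambda(\epsilon)/2\rfloor,\quad a=\min\{N_\mu(\nu),b\},\quad N=\lfloor N_\mu(\nu)/a\rfloor,\quad L=Nab,\quad\rho^2=\frac1{16n\epsilon}.$$
Then $L\asymp km$, $a\asymp\min\{k,m\}$, $a\nu\asymp n\epsilon^2$ and $b\le n\epsilon$.

**The instances.** Use $N$ orthogonal blocks $\mathbb R^b\oplus\mathbb R^a$. Let $\theta_1,\dots,\theta_N$ be independent standard Gaussian $a\times b$ matrices, each conditioned on $\rho\|\theta_\ell\|\le1$. By (G2), each conditioning event has probability at least $1/2$. On block $\ell$, define $G$ by
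$$\|(x,y)\|_G^2=\tfrac\nu2\|y-\rho\theta_\ell x\|^2.$$
Then $\|G\|\le\nu$ and $\operatorname{rank}G=Na\le N_\mu(\nu)$.

For $(\ell,j)\in[N]\times[b]$, let $H$ be $\epsilon I$ on block $\ell$ and zero elsewhere. Let $w^*=\frac12(e_j,\rho\theta_\ell e_j)$ in that block. These instances are admissible, and $Gw^*=0$. So the law of the first dataset does not depend on $(\ell,j)$.

Generate one state $Z$ from the first task. From it, run the second phase for every $(\ell,j)$ on independent datasets. With probability at least $0.8$, at least half of the runs succeed.

**Successful runs constrain $\theta$.** Write the block-$\ell$ part of $2\hat w$ in run $(\ell,j)$ as $(x',y')$. Success implies
$$\|x'-e_j\|^2\le4c,\qquad\|y'-\rho\theta_\ell x'\|^2\le8c\epsilon/\nu.$$
Consider any set of at least half the runs that all satisfy the first inequality. Collect their outputs, block by block, as the columns of $X'_\ell$ and $Y'_\ell$. For $c\le1/32$, Mirsky's inequality shows that at least half the singular values of each $X'_\ell$ are at least $1/2$. Hence the map $A:\theta\mapsto(2\theta_\ell X'_\ell)_\ell$ has at least $L/4$ singular values that are at least $1$.

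Pair $A$ with $v=(2Y'_\ell/\rho)_\ell$. There are at most $2^{Nb}\le2^L$ such pairs. For the set of successful runs,
$$\|A\theta-v\|^2\le512\,cL\,\frac{n\epsilon^2}{a\nu}\le\gamma L.$$

**The new data reveal little.** Let $Y$ consist of $Z$, $\omega$ and all the second datasets. Comparing each dataset's law with its law at $\theta=0$ gives
$$I(\theta;Y)\le B\log2+\sum_{\ell,j}\frac{n\epsilon\rho^2}{8}\mathbb E\|\theta_\ell e_j\|^2\le B\log2+\frac L{64}.$$
Lemma 11 now gives $B\ge L\gtrsim km$. $\square$

### B.4 The case $n\epsilon^2\ge1$

Put $\chi=n\epsilon^2$, $\tau=1/(n\epsilon)$ and $D=N_\lambda(\tau)-1$. We must show $B\gtrsim D/\chi$. By B.2, we may assume that $D/\chi$ exceeds a large constant. Since $D+1\le\kappa n\epsilon$, this makes $\epsilon$ small and $D+1\le n$. We may also assume $B\le c_1D/\chi$ for a small constant $c_1$.

**The instances.** Draw independently $\theta\sim\mathcal N(0,I_D)$, $x\sim\mathcal N(0,I_D/D)$ and a Haar orthogonal matrix $R$ of size $D+1$. Put $\rho^2=\frac14\min\{\epsilon,1/D\}$ and $a=(-\rho\theta,1)$. Take
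$$G=\tfrac12Raa^\top R^\top,\qquad H=\tau I,\qquad w^*=\tfrac14R\big(x,\,1+\rho\langle\theta,x\rangle\big).$$
With probability at least $0.99$, we have $\|a\|^2\le2$ and $\|x\|\le2$, and the instance is admissible. Since $\langle Ra,w^*\rangle=1/4$, the law of the first dataset depends only on $Ra$.

Let $z=(\tilde x,z_0)=4R^\top w^*+\sqrt\epsilon\zeta$, with $\zeta$ standard Gaussian. Then $\tilde x\sim\mathcal N(0,\sigma^2I_D)$, where $\sigma^2=1/D+\epsilon$. By (G1), the second design matrix satisfies $\|X\|^2\le16/\epsilon$ with probability at least $0.99$. On this event the labels
$$XRz/4+(I-\epsilon XX^\top/16)^{1/2}g,\qquad g\sim\mathcal N(0,I_n),$$
have the correct law. We generate the second dataset in this way, using zero labels off the event. It then depends only on $Rz$ and independent randomness.

Write $f=4R^\top\hat w=(x',f_0)$. Success implies
$$|\langle a,f\rangle-1|^2\le32c\epsilon,\qquad\|f\|^2\le64\chi.\tag{12}$$

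**The output must follow the new data.** For $v\in\{a,e_{D+1}\}$, let $v_\perp$ be its component orthogonal to $z$. Condition on $\theta$, $z$, $Rz$, $\omega$, $X$ and $g$. Each of the $2^B$ states now determines an output, while $Rv_\perp$ is uniform on a sphere in $(Rz)^\perp$.

Spherical concentration and a union bound over states show that, outside probability $2^{B+2}e^{-c'D/\chi}\le0.01$, admissibility and (12) imply $|\langle f,v_\perp\rangle|\le0.1$ for both $v$. With $\pi=\langle f,z\rangle/\|z\|^2$, this reads
$$|\langle a,f\rangle-\pi\langle a,z\rangle|\le0.1,\qquad|f_0-\pi z_0|\le0.1.$$
With probability at least $0.99$, both $\langle a,z\rangle$ and $z_0$ lie in $[0.9,1.1]$, and $\|\tilde x\|^2\ge0.9D\sigma^2$. Then $\pi\ge0.7$. Since $D\sigma^2\ge1$,
$$\langle x',\tilde x\rangle=\pi\|\tilde x\|^2-z_0(f_0-\pi z_0)\ge D\sigma^2/2.\tag{13}$$
Call a run *good* if (12) and (13) hold. A run is good with probability at least $0.8$.

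**Good runs constrain $\theta$.** Make $L=\lfloor c_2D/\chi\rfloor$ runs with the same $\theta,R,Z,\omega$, and with all other variables drawn afresh. With probability at least $0.6$, at least half are good. For $i\ne j$, the vector $\tilde x_j$ is independent of $x'_i$. Hence, outside a further probability $0.02$,
$$\|[\tilde x_1,\dots,\tilde x_L]\|\le3\sigma\sqrt D,\qquad\sum_{i\ne j}\langle x'_i,\tilde x_j\rangle^2\,\mathbf 1(\|x'_i\|^2\le64\chi)\le6400\chi\sigma^2L^2.$$
Let $X'$ and $\tilde X$ collect the columns of the good runs. Compare $X'^\top\tilde X$ with its diagonal, using (13) and Mirsky's inequality. At most $102400c_2L\le L/4$ of its singular values are below $D\sigma^2/4$. Thus $X'$ has at least $L/4$ singular values that are at least $\sigma\sqrt D/12$.

Since $\rho\sigma\sqrt D\ge\sqrt\epsilon/2$, the matrix $A=24\rho X'^\top/\sqrt\epsilon$ qualifies for Lemma 11. Let $v$ have entries $24(f_0-1)/\sqrt\epsilon$. By (12), $\|A\theta-v\|^2\le576\cdot32cL\le\gamma L$. Form the list from all subsets of runs whose matrix qualifies.

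Let $Y$ consist of $Z$, $R$, $\omega$ and the triples $(z,X,g)$ of all runs. Given the vectors $x$, the triples depend on $\theta$ only through the coordinates $z_0$. Therefore
$$I(\theta;Y)\le B\log2+L\rho^2/(2\epsilon)\le B\log2+L/8.$$
Lemma 11 gives $B\ge L\gtrsim D/\chi$. This completes the proof of Theorem 2. $\square$

## Appendix C. Proofs for Three or More Tasks

A task with zero covariance produces pure noise, which can be absorbed into the seed. Thus two-task lower bounds hold for every $T\ge2$.

### C.1 Proof of Proposition 7

**Lower bound.** Repeat B.3 with $N=1$, $a=b=N_\mu(\epsilon)$, $\nu=\epsilon$ and $\rho^2=1/(16b)$. Let $H$ be $\epsilon I$ on $\mathbb R^b$ and zero on $\mathbb R^a$. The second datasets are now independent of $\theta$, and the residual is at most $512cL$. Hence $B\ge b^2\asymp\epsilon^{-2/\alpha}$. Proposition 1 supplies the other term.

**Upper bound.** Let $\epsilon\ge\epsilon_n$ and $P_s=\mathbf 1(\hat G_s>\epsilon)$. Let $S$ have $q\asymp d_\mu(\epsilon)$ columns. Accumulate the $O(q^2)$ quadratic and linear coefficients of
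$$c\mapsto\sum_s\|P_s(Sc-w_s^{\rm ls})\|_{\hat G_s}^2+\epsilon q\|c\|^2,$$
and output $S\hat c$, where $\hat c$ is the minimizer.

Let $\Pi$ project onto the sum of the ranges of the $P_s$. By (G1) and Lemma 8(b), the objective is $O(\epsilon)$ at $(\Pi S)^+\Pi w^*$. So $\|\hat c\|^2\lesssim1/q$, and $u=S\hat c-w^*$ satisfies
$$\|P_su\|_{G_s}^2\le4\|P_su\|_{\hat G_s}^2\lesssim\epsilon.$$
For $A=G_s^{1/2}(I-P_s)$, Lemma 8(c) and (G2) give $\|Au\|\le\|AS\|\|\hat c\|+\|A\|\lesssim\sqrt\epsilon$.

By strong convexity, $O(\log(2/\epsilon))$ bits per coefficient determine $\hat c$ to within $\sqrt{\epsilon/q}$. This suffices because $\|G_s^{1/2}S\|_F^2\lesssim q$. $\square$

### C.2 Upper bound in Theorem 6

For $\alpha\ge2$, use Proposition 7. For $\alpha<2$, take a small $\epsilon\ge\epsilon_n$. Discard samples, if necessary, so that $n\le\lceil\epsilon^{-2}\rceil-1$. The condition $d_\mu(\epsilon)\le n\epsilon$ still holds. Here $k\le m$.

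Take $r\asymp1/\epsilon$ and start from $\tilde w=0$. On each task, compute $v$ as in Lemma 10. Encode $v$ by Lemma 9, using a fresh $S_0$ and the projection onto the span of $v$, and add the decoded vector to $\tilde w$. Also store $V_s^\top f(\hat G_s)S$, using the same $S$ for all tasks. These matrices determine $S^\top\Sigma S$.

We check (4) by induction. After each step,
$$u=\Big(w^*-\sum_sv_s\Big)-\sum_s\eta_s.$$
The first term has bounded norm by Lemma 10. Lemma 9 gives $\|A\eta_s\|^2\lesssim\|A\|_F^2/r$. In particular, each $\eta_s$ has squared norm $O(1/r)=O(\epsilon)$ in every task's metric. So (4) holds for the next step, and the final risk is $O(\epsilon)$.

In terms of the original $n$, the number of stored entries is
$$O(r+km)=O\big(\epsilon^{-1}+\epsilon^{-1/\alpha}(n\epsilon^2)^{-1/(\alpha-1)}\big).$$
Solving for $\epsilon$ gives the claim. $\square$

### C.3 Lower bound in Theorem 6

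The first two terms follow from the two-task result. For the third, fix $B\ge1$ and let $d\to\infty$. All $o(1)$ terms below are uniform over learners. Put
$$\ell_j=2^j\lceil\sqrt B\rceil\quad(0\le j<J),\qquad b=100\ell_0,\qquad\delta_j^2=\frac{c_1d}{J^2\ell_j},$$
where $J$ is the least positive integer with $\ell_{J-1}\ge B$. Then $\ell_j\le2B$ and $J\lesssim\log(2B)$.

**The instances.** Let $a_1,\dots,a_B$ be a Haar orthonormal frame, and set $G_1=\sum_ii^{-\alpha}a_ia_i^\top$. Let $U$ be a uniform $b$-dimensional subspace orthogonal to the frame, with projection $P_U$. Set $G_2=b^{-\alpha}P_U$, and draw $w^*$ uniformly from the unit sphere of $U$. All later covariances are zero.

Given $\omega$, the output lies in a set $\mathcal C$ of at most $2^B$ vectors, one for each state after task 2. The labels of task 1 are pure noise. Let $Z$ be the state after task 1. A *run* draws $U$, $w^*$ and the second dataset afresh, keeping the frame, $Z$ and $\omega$.

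Suppose the learner attains risk $\epsilon$. If $\epsilon>b^{-\alpha}/100\asymp B^{-\alpha/2}$, we are done. Otherwise every successful run satisfies
$$\|\hat w\|_{G_1}^2\le\epsilon,\qquad\|P_U\hat w-w^*\|\le0.1.$$
Given the frame, $Z$ and $\omega$, call level $j$ *rich* if the following holds. For every subspace $E$ of dimension less than $\ell_j$, with probability at least $1/(10J)$ a run succeeds and has $\operatorname{dist}(\hat w,E)\ge\delta_j$.

**Some level is rich.** With probability at least $0.8$, the conditional success probability is at least $1/2$. Suppose this holds and no level is rich. Choose a violating subspace at each level and take cumulative sums. This gives nested subspaces $E_j$ with $\dim E_0<\ell_0$ and $\dim E_j<2\ell_j$. With probability at least $0.4$, a run succeeds and has $\operatorname{dist}(\hat w,E_j)<\delta_j$ for all $j$.

For a fixed unit vector $z$, spherical concentration gives
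$$\Pr\big(\|P_Uz\|>C(\sqrt b+t)/\sqrt d\big)\le e^{-t^2}.$$
Take union bounds over nets of the $E_j$ and over $\mathcal C$. With probability at least $0.95$, for all $j$ and all $w\in\mathcal C$,
$$\|P_UP_{E_j}\|\lesssim\sqrt{\ell_j/d},\qquad\|P_U(I-P_{E_{J-1}})w\|\lesssim\sqrt{B/d}\,\operatorname{dist}(w,E_{J-1}).$$
Since $\dim E_0\le b/100$, Markov's inequality also gives $\operatorname{dist}(w^*,P_UE_0)\ge1/2$ with probability at least $0.95$. On the intersection of these events, telescoping the projections yields
$$0.4\le\|P_U(I-P_{E_0})\hat w\|\lesssim\sum_{j<J}\delta_j\sqrt{\ell_j/d}=\sqrt{c_1}.$$
This is false for small $c_1$. Hence some fixed level $j$ is rich with probability at least $0.8/J$.

**A rich level costs memory.** Write $\ell=\ell_j$ and make $20J\ell$ runs. Keep a run if it succeeds and its output is at distance at least $\delta_j$ from the span of the outputs already kept. If the level is rich, keeping $\ell$ runs takes at most $10J\ell$ runs in expectation. Thus $\ell$ runs are kept with overall probability at least $0.4/J$.

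To bound this probability from above, condition on $\omega$ and on the subspaces, parameters and datasets of all runs. Let $\mathcal U$ be the sum of their subspaces. By rotation invariance, the frame is now Haar in $\mathcal U^\perp$. Marginally, $\mathcal U$ is rotation invariant and independent of $\omega$. So, with probability $1-o(1)$, projection onto $\mathcal U^\perp$ preserves at least half the length of every vector in $\operatorname{span}\mathcal C$.

Fix one of the $2^B$ values of $Z$ and one of the at most $(20eJ)^\ell$ subsequences of $\ell$ runs. Their outputs are now fixed vectors. If their successive distances are at least $\delta_j$, those of their projections onto $\mathcal U^\perp$ are at least $\delta_j/2$. Let $q_1,\dots,q_\ell$ be the Gram–Schmidt basis of these projections.

Let $K=\lceil B/\ell\rceil$. A fixed-size corner of a Haar orthogonal matrix, multiplied by the square root of the dimension, converges in total variation to a standard Gaussian matrix (Diaconis, Eaton and Lauritzen, 1992). At a cost of $o(1)$, we may therefore treat $(\sqrt d\langle a_i,q_s\rangle)_{i\le K,\,s\le\ell}$ as standard Gaussian.

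Success requires $\sum_{i\le K}\langle a_i,\hat w\rangle^2\le\epsilon K^\alpha$. This confines each column of the Gaussian matrix to a ball of squared radius $4\epsilon K^\alpha d/\delta_j^2$, whose center is determined by the earlier columns. By (11) and a union bound,
$$\frac{0.4}J-o(1)\le2^B(20eJ)^\ell\big(CJ^2\epsilon\ell K^{\alpha-1}\big)^{K\ell/2}\le\big(C'J^4\epsilon\ell K^{\alpha-1}\big)^{K\ell/2}.$$
Since $K\ell\ge1$, the last base is $\gtrsim J^{-2}$. Using $K\le3B/\ell$ and $\sqrt B\le\ell\le2B$, we conclude that
$$\epsilon\gtrsim J^{-6}B^{1-\alpha}\ell^{\alpha-2}\gtrsim\frac{B^{-\max\{1,\alpha/2\}}}{\log^6(2B)}.\qquad\square$$

## Appendix D. Proofs of Corollaries and Examples

**Corollary 3.** We have $d_\mu(t)\asymp t^{-1/\alpha}$ and $d_\lambda(t)\asymp t^{-1/\beta}$. For $n\epsilon^2<1$, equation (1) gives
$$m\asymp\epsilon^{-1/\beta},\qquad k\asymp\min\big\{(n\epsilon^2)^{-1/(\alpha-1)},\ (m/(n\epsilon^2))^{1/\alpha}\big\}.\tag{14}$$
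For $n\epsilon^2\ge1$, the second term of $M$ is $\asymp n^{-(1-1/\beta)}\epsilon^{-(2-1/\beta)}$. Both branches decrease in $\epsilon$, and both equal $n^{1/(2\beta)}$ at $\epsilon=n^{-1/2}$. Inverting them gives $\Psi$, and inverting $d_\mu$ gives $B^{-\alpha}$. Now apply Proposition 1 and Theorem 2, noting that $\log(2/\epsilon)\lesssim\log(2B)$ when $\epsilon\ge B^{-\alpha}$. $\square$

**Corollary 4.** Store $\tilde w$ together with either the $O(m)$ columns of $W$ or the $O(k)$ rows of $V^\top f(\hat G)$. Rounding at inverse-polynomial precision in $d/\epsilon$ preserves (4) and the rounding bound of Lemma 10.

Conversely, the instance in B.3 has $d=N(a+b)\le2Nb\lesssim k+m$. It requires at least $Nab\ge ad/2$ bits, with $a\asymp\min\{k,m\}$. If $N_\lambda(\epsilon)=1$, then $\min\{k,m\}\lesssim1$, and B.2 with $L=d=1$ suffices. $\square$

**Example 5.** If $\alpha=\beta$, then $k\le m$ whenever $k$ is defined, and
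$$M(n,\epsilon)\asymp\epsilon^{-1/\alpha}\big(1+(n\epsilon^2)^{-1/(\alpha-1)}\big)$$
throughout $[\epsilon_n,1]$. Inverting this gives the first item. For the second, substitute $\epsilon\asymp n^{-\alpha/(\alpha+1)}$ into (14). The second expression attains the minimum and $k\gtrsim m$. Theorem 2 and Corollary 4 then give the stated counts. $\square$
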